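# How many Gaussians does IRLS need? Null space thresholds for descent methods built on finite scale mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ravazzi and Magli derived iteratively re-weighted least squares (IRLS) algorithms from a two-state Gaussian scale mixture and proved local quadratic convergence under the null space property. We determine, up to a logarithmic factor, which null space constants permit a global guarantee. We consider all IRLS methods that decrease a fixed, permutation-invariant cost built from $L$ Gaussian states, starting from a best fit of the mixture. Assignments may be hard or soft, and the penalty on the mixture parameters is arbitrary. For dimension $n$ and sparsity $K\ge2$, put $\kappa=(K/n)^{1/(2L-1)}$. If $1100\kappa\le\gamma<1$, every such method fails from the least squares start on some matrix with null space constant $\gamma$. Conversely, if $L\ge2$, $\kappa\le1/4$ and $\gamma\le c\kappa/\log(1/\kappa)$, an explicit $L$-state method recovers every $K$-sparse signal in finitely many steps from any feasible start. Within this class, the threshold for two states is therefore $(K/n)^{1/3}$ up to a logarithm, and a small fixed $\gamma$ requires $\Theta(\log(n/K))$ states.**

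***Index Terms*—Compressed sensing, Gaussian scale mixtures, global convergence, iteratively re-weighted least squares, lower bounds, null space property.**

## I. Introduction

IRLS methods look for a sparse solution of $Ax=y$ by solving a sequence of weighted least squares problems. The classical weights [2] can be derived from a Gaussian scale mixture (GSM) with a continuum of variances [5]. For the $\ell_1$ weights with suitable smoothing, the null space property (NSP) with any constant $\gamma<1$ guarantees recovery from every starting point [3].

Ravazzi and Magli [1] replaced the continuum by two variances, which are learned during the iteration. Their algorithms, called GSM-IRLS, converge quadratically near a sparse solution under the NSP [1, Theorem 4], and they perform well from the least squares start in experiments. Their global recovery criterion, however, can only be checked after the run [1, Theorem 3]. One may ask whether a better analysis, a better prior on the parameters, or a few more states would give a global guarantee under the NSP alone.

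We show that the number of states is itself an obstruction. For methods that decrease a fixed symmetric $L$-state cost and start from a best fit, as defined in Section II, the critical NSP constant is

$$\kappa=(K/n)^{1/(2L-1)}\tag{1}$$

up to a factor $O(\log(1/\kappa))$, when $L\ge2$ and $\kappa\le1/4$.

Above this threshold, every cost has an instance on which the method never leaves the least squares solution. If the variances are finite, there is also an instance on which failure is stable under perturbations (Theorem 1). This applies to the algorithms of [1], started from fitted variances (Corollary 1).

Below the threshold, an explicit cost gives global linear convergence and then exact termination (Theorem 2). The two theorems show that about $\log(n/K)/(2\log(1/\gamma))$ states are necessary and sufficient when $\gamma$ is small and $n/K$ is large (Corollary 2).

### A. Outline of the paper

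Section II defines the class of methods and compares it with earlier work. Section III presents the $L$-state algorithm. The results are stated in Section IV, and their limits are discussed in Section V. All proofs are in the Appendix.

### B. Notation and preliminary definitions

We write $\|x\|$ for the Euclidean norm and $x_S$ for the restriction of $x$ to $S$. For $w\ge0$ we put $\langle x,x'\rangle_w=\sum_iw_ix_ix_i'$ and $\|x\|_w^2=\langle x,x\rangle_w$. Logarithms are natural.

The data are noise-free: $y=Ax^\star$, where $x^\star\in\mathbb R^n$ has at most $K$ nonzero entries. We denote by $\mathcal N(A)$ the null space of $A$, by $\mathcal F(y)$ the solution set of $Ax=y$, and by $x_{\rm LS}$ the solution of least Euclidean norm.

**Definition 1.** *$A$ satisfies $\mathrm{NSP}(K,\gamma)$ if $\|\eta_S\|_1\le\gamma\|\eta_{S^c}\|_1$ whenever $\eta\in\mathcal N(A)$ and $|S|\le K$.*

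## II. Finite GSM costs and descent IRLS

### A. Costs with $L$ states

**Definition 2.** *An $L$-state cost is a function*

$$V(x,\theta)=c+\sum_{i}\rho_i(x_i^2),\qquad\theta\in\Theta,$$

*where $\Theta$ is any set. For each $\theta$ there are numbers $0\le\lambda_1\le\dots\le\lambda_L$ such that one of the following holds.*

- *Hard assignment: each $\rho_i(u)$ is one of $\lambda_1u,\dots,\lambda_Lu$.*
- *Soft assignment: $\rho_i(u)=\lambda_1u$ for $i$ in a possibly empty set $T$, and $\rho_i(u)=-\log\sum_{\ell}p_\ell e^{-\lambda_\ell u}$ for $i\notin T$, where all $p_\ell>0$.*

*The quantities $c,\lambda_\ell,p_\ell,T$ and the hard assignments may depend on $\theta$ in any way. We require that the minimum*

$$R(x)=\min_{\theta\in\Theta}V(x,\theta)$$

*be attained, and that $R$ be invariant under permutations of the coordinates. A minimizing $\theta$ is a best fit to $x$. The cost has finite variances if $\lambda_1>0$ for all $\theta$.*

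The variance of state $\ell$ is $1/(2\lambda_\ell)$. The term $c$ can encode a prior on the variances and assignments, and it need not be separable. A cost may depend on $n$, $K$ and $\gamma$, but not on $A$ or $y$.

### B. Descent IRLS

A *majorant* is a function $Q(x)=\|x\|_w^2+\text{const}$ with $w\ge0$ and $Q\ge R$. Each $\rho_i$ is concave. Hence a best fit to $x$, with weights $w_i=\rho_i'(x_i^2)$, gives the *tangent majorant*

$$R(x')\le R(x)+\|x'\|_w^2-\|x\|_w^2 .\tag{2}$$

**Definition 3.** *A descent IRLS for $V$ starts at a point $x^{(1)}\in\mathcal F(y)$, selects a best fit by a fixed rule depending only on $x^{(1)}$, and takes $Q_1$ to be its tangent majorant. For $t\ge1$ it computes*

$$x^{(t+1)}\in\arg\min_{x\in\mathcal F(y)}Q_t(x)$$

*and chooses any majorant $Q_{t+1}$ with $Q_{t+1}(x^{(t+1)})\le Q_t(x^{(t+1)})$. The point and the majorant are replaced only if this strictly lowers the value.*

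Only the first fit must be optimal. Later updates may be partial, such as a single Expectation-Maximization step.

### C. The algorithms of Ravazzi and Magli

Fix the smoothing parameter $\epsilon>0$ of [1], and let $p=K/n$. The cost of ML-IRLS [1, (19)] is a hard two-state cost. As in its variance update, an empty class is given infinite variance and contributes nothing, so all the weights in use are positive.

Minimizing the cost of EM-IRLS [1, (31)] over the beliefs $\pi$ gives, up to scaling and an additive constant,

$$\frac{\epsilon^2}{2\alpha}+\frac{\epsilon^2}{2\beta}-\sum_i\log\Big(\frac{1-p}{\sqrt\alpha}e^{-x_i^2/2\alpha}+\frac p{\sqrt\beta}e^{-x_i^2/2\beta}\Big).$$

This is a soft two-state cost. Its minimum is attained: the cost diverges if either variance tends to zero or both tend to infinity, and if only one tends to infinity, the limit is approached from below.

K-EM-IRLS minimizes the cost [1, (31)] over beliefs with at least $K$ zeros. If its variance update is constrained to the intended regime $\alpha\le\beta$, this gives a soft two-state cost with $|T|=K$.

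In all three cases the function minimized in the $x$-update is a majorant, and the other updates do not increase its value.

### D. Relation to prior literature

Aravkin, Burke and He [3] constructed examples on which the algorithm of [2] fails. Their examples concern one smoothing rule and have $\gamma$ close to one, and they remove the failure by changing that rule. Kümmerle, Mayrink Verdun and Stöger [4] proved a global linear rate for $\ell_1$-IRLS when $\gamma<1/2$. We borrow their idea of measuring descent in the direction of $x^\star$. Neither paper limits the number of distinct weights.

Penalties with finitely many weights also have a history. Gorban, Mirkes and Zinovyev [6] approximate general penalties by minima of finitely many parabolas, the last of them flat, and prove finite convergence to a local minimum. Least trimmed squares [7] uses only the weights zero and one. The corresponding iteration is analyzed in [8] under spectral conditions on submatrices.

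We know of no earlier result that relates the number of weights to the NSP constant, or that gives a lower bound for all finite mixture costs.

## III. An IRLS with $L$ states

Let $L\ge2$, let $\kappa$ be as in (1), and put

$$q=\kappa^{-2},\qquad\Lambda=10+4\log(1/\kappa).$$

Each coordinate receives a label $z_i\in\{0,\dots,L-1\}$. A label $\ell<L-1$ has weight $q^{-\ell}$. The label $L-1$ has weight zero, which corresponds to infinite variance. Define

$$P(z)=\sum_iq^{z_i},\qquad E(x,z)=\sum_{i:\,z_i<L-1}q^{-z_i}x_i^2,$$

$$V(x,z)=e^{P(z)/n}E(x,z),\qquad\Theta=\{z:P(z)\le\Lambda n\}.\tag{3}$$

This is a hard $L$-state cost. The exponential factor will keep the optimal labels away from the constraint in $\Theta$.

**Algorithm 1** ($L$-state IRLS)

**Input:** $A$, $y$, $K$, $L$, and any $x^{(1)}\in\mathcal F(y)$. For $t=1,2,\dots$:

1. Labeling: choose $z^{(t)}\in\arg\min_{z\in\Theta}V(x^{(t)},z)$, keeping the previous labels if they are still optimal.
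2. Estimation: set $x^{(t+1)}=\arg\min_{x\in\mathcal F(y)}E(x,z^{(t)})$.

Under the hypotheses of Theorem 2 below, Step 2 has a unique solution and Step 1 reduces to sorting at most $nL$ numbers (Appendix B).

## IV. Theoretical results

### A. A lower bound for every $L$-state cost

**Theorem 1 (Failure above the threshold).** *Let $K\ge2$, $L\ge1$ and $1100\kappa\le\gamma<1$. Fix an $L$-state cost and a descent IRLS for it.*

*(a) There are a matrix $A$ with $\mathrm{NSP}(K,\gamma)$ and a nonzero $K$-sparse $x^\star$ such that the run started at $x_{\rm LS}$ never moves, and*

$$\|x^{(t)}-x^\star\|_1\ge\tfrac19\|x^\star\|_1\quad\text{for all }t.\tag{4}$$

*The matrix can be obtained from any matrix with $\mathrm{NSP}(K,\gamma/8)$ by a rank-one modification and the addition of two rows. In particular, it can be chosen with $O(\gamma^{-2}K\log(n/K))$ rows and restricted isometry constant $\delta_{2K}=O(\sqrt\gamma)$.*

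*(b) If the cost has finite variances, there are $A\in\mathbb R^{(n-1)\times n}$ with $\mathrm{NSP}(K,\gamma)$ and a nonzero $K$-sparse $x^\star$ such that (4) holds for every feasible start near $x_{\rm LS}$. This remains true under small perturbations of $A$ and of the nonzero entries of $x^\star$.*

On all these instances, $\ell_1$-minimization recovers $x^\star$.

**Corollary 1 (GSM-IRLS).** *Let $K\ge2$ and $1100(K/n)^{1/3}\le\gamma<1$. Consider ML-IRLS, EM-IRLS, or K-EM-IRLS constrained to $\alpha\le\beta$. Use the sparsity parameter $K$ and the initialization of [1], with initial variances taken from a best fit to $x_{\rm LS}$. Then there are a matrix with $\mathrm{NSP}(K,\gamma)$ and a nonzero $K$-sparse signal for which (4) holds and $\epsilon^{(t)}=1$ for all $t$.*

Thus the NSP with a fixed constant, however small, does not imply the a posteriori condition $\epsilon^{(t)}\to0$ of [1, Theorem 3].

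### B. Global convergence of the proposed method

**Theorem 2 (Recovery below the threshold).** *Let $L\ge2$, $\kappa\le1/4$ and $\gamma\le\kappa/(4\Lambda)$. Suppose that $A$ satisfies $\mathrm{NSP}(K,\gamma)$ and that $x^\star$ is $K$-sparse. From every feasible start, Algorithm 1 satisfies*

$$\|x^{(t+1)}-x^\star\|_1\le\frac7\kappa\Big(1-\frac1{4+16\gamma^2\Lambda n}\Big)^{t/2}\|x^{(1)}-x^\star\|_1 .\tag{5}$$

*Moreover, $x^{(t+1)}=x^\star$ as soon as $\|x^{(t)}-x^\star\|_1\le\frac13\min_{i:\,x_i^\star\ne0}|x_i^\star|$.*

Let $L^\star$ be the least number of states for which some descent IRLS, started at $x_{\rm LS}$, converges to every $K$-sparse signal for every matrix with $\mathrm{NSP}(K,\gamma)$.

**Corollary 2 (Number of states).** *Let $K\ge2$, $\gamma\le e^{-10}$ and $n\ge K/\gamma$, and put $\gamma'=20\gamma\log(1/\gamma)$. Then*

$$\frac{\log(n/K)}{\log(1100/\gamma)}<2L^\star-1<2+\frac{\log(n/K)}{\log(1/\gamma')}.$$

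The exponent in (1) has an informal explanation. The NSP allows a null vector to spread its $\ell_1$ mass over any number of coordinates between roughly $K/\gamma$ and $n$. One state is spent on the large entries already found. Each of the other $L-1$ states can serve support sizes within a factor of about $\gamma^{-2}$. The whole range is covered when $n\approx(K/\gamma)\gamma^{-2(L-1)}$.

## V. Concluding remarks

For two states, the best NSP constant available to a descent IRLS lies between $c(K/n)^{1/3}/\log(n/K)$ and $1100(K/n)^{1/3}$. Soft assignments and priors on the parameters do not change this exponent.

We have not determined the exact logarithmic factor, and the constants are not optimized. The lower bound concerns worst-case matrices, so it does not contradict the Gaussian experiments of [1]. It also does not cover arbitrary annealing schedules, or rules that decrease no fixed cost. Whether such rules can use fewer states remains open.

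## Appendix

### A. Proof of the lower bound

We minimize the given cost over a family of vectors with $L$ widely separated support sizes. The optimality conditions force a few entries of the gradient to be large, and we place the signal on those entries. We begin with two lemmas.

**Lemma 1.** *$R$ is continuous. If $w$ is the weight vector of a best fit to $x$ and $|x_j|>|x_i|$, then $w_j\le w_i$.*

*Proof:* As a function of the squared coordinates, $R$ is a minimum of continuous concave functions. It is therefore concave and upper semicontinuous. A finite concave function on an orthant is also lower semicontinuous [11, Theorem 10.2].

Now apply (2) to the vector obtained by exchanging $x_i$ and $x_j$. By symmetry, $0\le(w_i-w_j)(x_j^2-x_i^2)$. ∎

The second lemma replaces the pigeonhole principle when assignments are soft. For $u\ge0$, let $\mathbb E_u$ and $\mathrm{Var}_u$ refer to a random variable $\lambda$ that equals $\lambda_\ell$ with probability proportional to $p_\ell e^{-\lambda_\ell u}$. Put $\varphi(u)=\mathbb E_u\lambda$. For $i\notin T$ we then have $\rho_i'(u)=\varphi(u)$ and $\rho_i''(u)=-\mathrm{Var}_u\lambda$.

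**Lemma 2.** *Let $w_0\ge\lambda_1$. There are no positive $u_1,\dots,u_L$ with $u_j\ge2u_{j+1}$ such that the numbers $\psi_j=\varphi(u_j)-w_0$ satisfy*

$$\psi_1>0,\qquad\psi_{j+1}>206\,\psi_j\ \ (j<L),\qquad u_j\mathrm{Var}_{u_j}\lambda\le\tfrac32\psi_j\ \ (j\le L).$$

*Proof:* Suppose they exist. Put $t_0=w_0$ and $t_j=\varphi(u_j)+6/u_j$, which is an increasing sequence. We show that each of the $L$ intervals $(t_j,t_{j+1}]$ contains some $\lambda_\ell$. Since $\lambda_1\le t_0$, this is a contradiction.

Assume that $(t_j,t_{j+1}]$ contains none, and write $u=u_{j+1}$ and $\psi=\psi_{j+1}$. Expanding $\mathbb E_u(\lambda-t_j)(\lambda-t_{j+1})\ge0$ gives

$$\varphi(u)-t_j\le\tfrac u6\mathrm{Var}_u\lambda\le\psi/4 .\tag{6}$$

For $j=0$ this says $\psi\le\psi/4$, which is false.

For $j\ge1$, put $D=\psi-\psi_j\ge\psi/2$. By (6), $D\le6/u_j+D/2$, so $D\le12/u_j\le6/u$. With $X=\lambda-\varphi(u_j)$ and $h=u_j-u$, we have $\mathbb E_{u_j}X=0$ and

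$$D=\mathbb E_uX=\frac{\mathbb E_{u_j}[X(e^{hX}-1)]}{\mathbb E_{u_j}e^{hX}}.\tag{7}$$

The denominator is at least one by Jensen's inequality. We split the numerator into two parts.

If $\lambda\le t_j$, then $hX\le6$. Since $(e^s-1)/s$ is increasing, $0\le X(e^{hX}-1)\le68hX^2$. These values contribute at most $68u_j\mathrm{Var}_{u_j}\lambda\le102\psi_j$ to (7).

If $\lambda>t_{j+1}$, then $Y=\lambda-\varphi(u)>6/u\ge D$. Hence $0<X=Y+D\le2Y\le uY^2/3$. These values contribute at most $\mathbb E_u[uY^2/3]\le\psi/2$.

Therefore $\psi-\psi_j\le102\psi_j+\psi/2$. This gives $\psi\le206\psi_j$, contrary to the hypothesis. ∎

*Construction.* Number the coordinates $0,\dots,n-1$, and set

$$k=K-1,\qquad B=\lceil120/\gamma\rceil,\qquad s_j=kB(9B)^{2(j-1)}.$$

Choose disjoint blocks $I_{j,a}\subseteq\{1,\dots,n-1\}$ of size $s_j$, for $1\le j\le L$ and $a\in\{1,2\}$. There is room for them, because

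$$1+2\sum_js_j\le3s_L\le K(9B)^{2L-1}\le K(1100/\gamma)^{2L-1}\le n .$$

The blocks with a common index $a$ form a *chain*. For nonnegative block masses $\nu=(\nu_{j,a})$, define

$$\Phi(\nu)=\sum_{j,a}\nu_{j,a}+\sum_{a}\sum_{j<L}\frac{B\nu_{j,a}\nu_{j+1,a}}{B\nu_{j,a}+\nu_{j+1,a}},$$

with $0/0=0$. The function $\Phi$ is continuous and homogeneous of degree one. Each fraction is nondecreasing in both variables, and $\|\nu\|_1\le\Phi(\nu)\le2\|\nu\|_1$.

The partial derivatives of $Brs/(Br+s)$ are $Bs^2/(Br+s)^2$ and $B^2r^2/(Br+s)^2$. Thus, at positive masses, every block $I$ satisfies

$$\partial_I\Phi\ge1,\qquad\nu_I\,\partial_I^2\Phi\ge-2\,\partial_I\Phi,\tag{8}$$

and

$$B\nu_{j,a}\le\nu_{j+1,a}\ \Longrightarrow\ \partial_{j,a}\Phi\ge B/4 .\tag{9}$$

Fix any $\Delta>0$ and put $d=\Delta/(kB)$. When $\Phi(\nu)=\Delta$, define $x(\nu)$ as follows. It equals $\nu_I/|I|$ on each block $I$, and it vanishes at all other $i\ge1$. Its entry $x_0>0$ is chosen so that $\|x(\nu)\|=2\Delta$. Then

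$$0\le x_i\le d\ \ (i\ge1),\qquad\Delta/2\le\sum_{i\ge1}x_i\le\Delta,\qquad\sqrt3\,\Delta\le x_0\le2\Delta .\tag{10}$$

By Lemma 1 and compactness, some $\bar\nu$ minimizes $R(x(\nu))$ subject to $\Phi(\nu)=\Delta$. Put $\bar x=x(\bar\nu)$. From now on, $\rho_i$ and $w_i$ refer to the best fit that the method selects at $\bar x$.

Lemma 1 gives $\omega_i:=w_i-w_0\ge0$. Define $\mu=\|\bar x\|_\omega^2/\Delta$.

**Proposition 1.** *There is a set $U$ of $k$ block coordinates with*

$$M:=\sum_{i\in U}\omega_i\bar x_i\ge\frac{\mu kB}4=\frac{\mu\Delta}{4d}.$$

*Proof:* We may assume $\mu>0$. Put $v_i=\omega_i\bar x_i/\mu$.

*Step 1: first-order conditions.* All the vectors $x(\nu)$ have the same Euclidean norm. By (2), $\bar\nu$ therefore minimizes

$$H(\nu)=\sum_I\sum_{i\in I}\omega_i(\nu_I/|I|)^2$$

on $\{\Phi=\Delta\}$. By homogeneity, $H(\nu)\ge\mu\Phi(\nu)^2/\Delta$ for all $\nu\ge0$, with equality at $\bar\nu$.

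If some $\bar\nu_I$ were zero, raising it to $s$ would increase the left side by $O(s^2)$ and the right side by at least $2\mu s$. Hence all masses are positive. Differentiation gives $\nabla H=2\mu\nabla\Phi$ at $\bar\nu$, that is,

$$\frac1{|I|}\sum_{i\in I}v_i=\partial_I\Phi(\bar\nu)\ge1 .\tag{11}$$

*Step 2: separated weights.* Suppose that every set of $k$ block coordinates has $\sum v_i<kB/4$. Fix either chain, and let $\xi_j$ be the common value of $\bar x$ on its $j$-th block.

Every average in (11) is smaller than $B/4$. By (9), $B\bar\nu_{j,a}>\bar\nu_{j+1,a}$, and so

$$\xi_j/\xi_{j+1}>81B .\tag{12}$$

Let $i_j$ be a coordinate that carries the $k$-th largest value of $v$ in block $j$. Then $v_{i_j}<B/4$. Also, (11) gives $s_j<kB/4+s_jv_{i_j}$, so $v_{i_j}>3/4$. The numbers $\psi_j=\omega_{i_j}=\mu v_{i_j}/\xi_j$ consequently satisfy

$$\psi_1>0,\qquad\psi_{j+1}/\psi_j>(3/B)\cdot81B=243 .\tag{13}$$

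The weights $w_0,w_{i_1},\dots,w_{i_L}$ are thus $L+1$ distinct numbers. This is impossible for a hard assignment.

*Step 3: soft assignments.* Every weight is at least $\lambda_1$. For $i\in T$ we have $w_i=\lambda_1\le w_0$, hence $\omega_i=0$. In particular $i_j\notin T$, and $\psi_j=\varphi(u_j)-w_0$ with $u_j=\xi_j^2$.

With the best fit held fixed, $\bar\nu$ minimizes $\sum_i\rho_i(x_i(\nu)^2)$ on $\{\Phi=\Delta\}$. Bound $\rho_0$ from above by its tangent at $\bar x_0^2$, and use $\|x(\nu)\|=2\Delta$. It follows that $\bar\nu$ also minimizes

$$W(\nu)=\sum_I\sum_{i\in I}\Big[\rho_i\big(\nu_I^2/|I|^2\big)-w_0\,\nu_I^2/|I|^2\Big]$$

on that set. At $\bar\nu$ we have $\nabla W=\nabla H=2\mu\nabla\Phi$. Hence the Hessian of $W-2\mu\Phi$ is positive semidefinite on the hyperplane orthogonal to $\nabla\Phi$.

This Hessian has no entries linking the two chains. If each chain had a negative diagonal entry, the Hessian would be negative definite on a two-dimensional subspace, which must meet the hyperplane nontrivially. So one chain has only nonnegative diagonal entries.

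For the $j$-th block $I$ of that chain, (8) gives $\bar\nu_I\partial_I^2W\ge-4\mu\,\partial_I\Phi$. Using (11), this becomes

$$\sum_{i\in I}\big[6\omega_i+4u_j\rho_i''(u_j)\big]\ge0 .$$

The terms with $i\in T$ vanish. The others all equal $6\psi_j-4u_j\mathrm{Var}_{u_j}\lambda$, and there is at least one of them. Thus $u_j\mathrm{Var}_{u_j}\lambda\le\frac32\psi_j$ for every $j$. Together with (12) and (13), this contradicts Lemma 2. ∎

*Proof of Theorem 1:* For parameters $0\le b\le5d$ and $0\le\sigma\le d\Delta$, define

$$\eta_i=\bar x_i-b\,\mathbb 1_U(i)\ \ (i\ge1),\qquad\eta_0=-\frac1{\bar x_0}\Big(\sigma+\sum_{i\ge1}\bar x_i\eta_i\Big),\qquad x^\star=\bar x-\eta .$$

The signal $x^\star$ is supported on $\{0\}\cup U$, so it is $K$-sparse. By construction,

$$\langle\bar x,\eta\rangle=-\sigma,\qquad\langle\bar x,\eta\rangle_w=-w_0\sigma+\mu\Delta-bM .\tag{14}$$

From (10) we obtain $\|\eta\|_\infty\le5d$, $x_0^\star>0$, and

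$$\|\eta\|_1\ge\Delta/2-kd>\Delta/3,\qquad\|x^\star\|_1\le2\Delta+5Kd<3\Delta .$$

Since $K\le2k$ and $B\ge120/\gamma$, it follows that

$$\|\eta\|_1>\tfrac19\|x^\star\|_1,\qquad K\|\eta\|_\infty\le\frac{10\Delta}B\le\frac\gamma4\|\eta\|_1 .\tag{15}$$

*(a)* Take $\sigma=0$ and $b=\mu\Delta/M$, or $b=0$ if $\mu=0$. Proposition 1 gives $b\le4d$, and both inner products in (14) vanish.

Let $G$ satisfy $\mathrm{NSP}(K,\gamma/8)$, and put $g=\mathrm{sign}(\eta)/\|\eta\|_1$. For any $\zeta>0$, form $A$ by appending the rows $\zeta\bar x^\top$ and $\zeta(w_i\bar x_i)_i^\top$ to $G-G\eta g^\top$. Then $A\eta=0$, so $\bar x\in\mathcal F(y)$.

The first added row makes $\bar x$ orthogonal to $\mathcal N(A)$, so $\bar x=x_{\rm LS}$. The second makes $\bar x$ a minimizer of $Q_1$ on $\mathcal F(y)$. No majorant takes a smaller value than $Q_1$ at $\bar x$. Hence the method never moves, and (4) follows from (15).

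To check the NSP, let $h\in\mathcal N(A)$ and $|S|\le K$. Write $h=(g^\top h)\eta+h'$. Then $h'\in\mathcal N(G)$, $\|(g^\top h)\eta\|_1\le\|h\|_1$ and $\|h'\|_1\le2\|h\|_1$. By (15),

$$\|h_S\|_1\le\frac\gamma4\|h\|_1+\frac\gamma8\cdot2\|h\|_1=\frac\gamma2\|h\|_1,$$

which implies $\|h_S\|_1\le\gamma\|h_{S^c}\|_1$.

For the last assertion, let $G$ be a normalized Gaussian matrix with $O(\gamma^{-2}K\log(n/K))$ rows. With probability greater than $1/2$ it has $\delta_{2K}\le\gamma/16$ [10, Chapter 9]. It then satisfies the NSP of order $K$ with constant $\sqrt2\delta_{2K}/(1-\delta_{2K})\le\gamma/8$ [9].

Since $\eta$ does not depend on $G$, Markov's inequality lets us also require $\|G\eta\|\le2\|\eta\|$. By (15), $\|\eta\|^2\le\gamma\|\eta\|_1^2/(4K)$. Every $2K$-sparse $x$ therefore satisfies $\|G\eta g^\top x\|\le\sqrt{2\gamma}\,\|x\|$. Taking $\zeta$ small gives $\delta_{2K}(A)=O(\sqrt\gamma)$.

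*(b)* Take $\sigma>0$ small, and let $A$ be any $(n-1)\times n$ matrix whose null space is spanned by $\eta$. It satisfies $\mathrm{NSP}(K,\gamma)$ by (15).

The feasible set is the line $x^\star+\tau\eta$. The point $\bar x$ lies at $\tau=1$, and $x_{\rm LS}$ lies at $\tau=1+s$, where $s=\sigma/\|\eta\|^2>0$. By (2),

$$R(x_{\rm LS})-R(\bar x)\le2s\langle\bar x,\eta\rangle_w+s^2\|\eta\|_w^2 .\tag{16}$$

If $\mu>0$, take $b=5d$. Then $\langle\bar x,\eta\rangle_w\le-\mu\Delta/4$, so the right side of (16) is negative for small $\sigma$.

If $\mu=0$, take $b=0$. All weights on the support of $\bar x$ then equal $w_0>0$, and $\eta$ is supported there. The right side of (16) equals $-w_0\sigma^2/\|\eta\|^2<0$.

In both cases, every feasible $x^{(1)}$ near $x_{\rm LS}$ has $\tau>1$ and $R(x^{(1)})<R(\bar x)$. For all $t$,

$$Q_t(x^{(t+1)})\le Q_t(x^{(t)})\le R(x^{(1)})<R(\bar x)\le Q_t(\bar x).$$

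Since $Q_t$ is convex, $\bar x$ cannot lie on the segment joining $x^{(t)}$ and $x^{(t+1)}$. Every iterate thus has $\tau>1$, which gives (4).

The barrier and error inequalities are strict, the NSP holds with slack, and $R$ is continuous. The conclusion therefore survives small perturbations. ∎

*Proof of Corollary 1:* Apply the construction of part (b), with $\Delta=8n^2$, to the cost of Section II-C at $\epsilon=1$. The initialization gives $\epsilon^{(0)}=1$, $x^{(1)}=x_{\rm LS}$ and $Q_1(x^{(1)})=R(x^{(1)})$. The argument of part (b) uses only this equality and monotonicity, so it applies as long as $\epsilon$ remains one.

One of the four blocks has mass at least $\Delta/8$, and it has at least $kB-k>K$ coordinates outside $U$. At any feasible point with $\tau>1$, those coordinates are at least $\Delta/(8n)=n$.

The update in [1] replaces $\epsilon$ by $\min(\epsilon,r_{K+1}/n)$, where $r_{K+1}$ is the $(K+1)$-th largest magnitude of the iterate. Hence $\epsilon$ stays equal to one, and the claim follows by induction. ∎

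### B. Global convergence of Algorithm 1

Assume the hypotheses of Theorem 2, let $R$ be the minimum of (3), and note that $Kq^{L-1}=\kappa n$. Let $S$ be the support of $x^\star$. For a labeling $z$, write $T=\{i:z_i=L-1\}$.

**Lemma 3.** *Let $x\in\mathcal F(y)$ and $\eta=x-x^\star\ne0$. Every $z\in\Theta$ satisfies*

$$\|\eta\|_1^2\le4P(z)E(x,z).\tag{17}$$

*Moreover,*

$$\frac{\|\eta\|_1^2}{2n}\le R(x)\le\frac{e^3q\|\eta\|_1^2}n .\tag{18}$$

*If $z$ is a best fit to $x$, then $P(z)\le(\Lambda-1)n$ and*

$$(q^{-z_i}x_i)^2\le qE(x,z)/n\qquad(i\notin T).\tag{19}$$

*Proof:* For $z\in\Theta$ we have $|T|\le\Lambda n/q^{L-1}=\Lambda K/\kappa$. The $K$ largest entries of $\eta$ have total magnitude at most $\gamma\|\eta\|_1$. Therefore

$$\|\eta_{S\cup T}\|_1\le\gamma(1+\Lambda/\kappa)\|\eta\|_1\le\tfrac12\|\eta\|_1 .\tag{20}$$

Since $x=\eta$ outside $S$, the Cauchy-Schwarz inequality gives $\frac12\|\eta\|_1\le\|x_{T^c}\|_1\le\sqrt{P(z)E(x,z)}$. This is (17). Writing $r=P(z)/n$, we obtain

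$$V(x,z)\ge\frac{e^r}{r}\cdot\frac{\|\eta\|_1^2}{4n}.\tag{21}$$

The lower bound in (18) follows from $e^r/r\ge e$.

For the upper bound, put $\xi=\|\eta\|_1/n$. Give the label $L-1$ to the coordinates in $S$. Give every other coordinate the largest label with $q^{z_i}\le\max(1,|x_i|/\xi)$. Then $P(z)\le\kappa n+2n\le3n$, so $z\in\Theta$. Outside $T$ we have $q^{-z_i}|x_i|\le q\xi$. Hence $E(x,z)\le q\|\eta\|_1^2/n$, which completes (18).

Now let $z$ be a best fit. Combining (18), (21) and $e^r/r\ge e^{r/2}$ gives $r\le2\log(4e^3q)\le\Lambda-1$. Changing one label increases $P$ by at most $q^{L-1}\le n$, so every such change stays in $\Theta$.

Raise the label of some $i\notin T$ by one, and write $a=q^{z_i}$ and $E=E(x,z)$. This increases $P$ by $(q-1)a$ and decreases $E$ by at least $(1-1/q)x_i^2/a$. Optimality of $z$ implies

$$E-(1-1/q)\frac{x_i^2}a\ge Ee^{-(q-1)a/n}\ge E\Big(1-\frac{(q-1)a}n\Big),$$

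which rearranges to (19). ∎

Inequality (20) also shows that no nonzero null vector is supported on $T$. So Step 2 of Algorithm 1 has a unique solution.

*Proof of Theorem 2:* Assigning label $L-1$ on $S$ and label $0$ elsewhere shows that $R(x^\star)=0$. By (17), $x^\star$ is then a fixed point.

Let $x=x^{(t)}\ne x^\star$, $z=z^{(t)}$, $E=E(x,z)$ and $\eta=x-x^\star$. Put $w_i=q^{-z_i}$ outside $T$ and $w_i=0$ on $T$. Then

$$\langle x,\eta\rangle_w=E-\sum_{i\in S}w_ix_i^2+\sum_{i\in S}w_ix_i\eta_i .$$

By (19), the first sum is at most $Kq^{L-2}\cdot qE/n=\kappa E\le E/4$. By (19), the NSP and (17), the second sum has magnitude at most

$$\sqrt{qE/n}\;\gamma\|\eta\|_1\le2\gamma\sqrt{q\Lambda}\,E\le E/4 .$$

Hence $\langle x,\eta\rangle_w\ge E/2$. Since $w_i\le1$, we also have

$$\|\eta\|_w^2\le E+\|\eta_S\|_1^2\le(1+4\gamma^2\Lambda n)E .$$

Step 2 does at least as well as minimizing along the feasible line $x-s\eta$. Therefore

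$$E(x^{(t+1)},z)\le E-\frac{\langle x,\eta\rangle_w^2}{\|\eta\|_w^2}\le\Big(1-\frac1{4+16\gamma^2\Lambda n}\Big)E .$$

Multiplying by $e^{P(z)/n}$ shows that $R$ contracts by the same factor. Now (5) follows from (18), because $\sqrt{2e^3q}\le7/\kappa$.

It remains to prove termination. If $i\in S\setminus T$, then (18) gives

$$x_i^2\le q^{L-2}R(x)\le e^3\kappa\|\eta\|_1^2/K\le\tfrac{e^3}4\|\eta\|_1^2 .$$

Thus $|x_i^\star|\le(e^{3/2}/2+\gamma)\|\eta\|_1<3\|\eta\|_1$. Under the stated condition no such $i$ exists. Then $S\subseteq T$, so $E(x^\star,z)=0$ and Step 2 returns $x^\star$. ∎

*Computing the labels.* Let $z$ be a best fit to a feasible $x\ne x^\star$, and put $\sigma=1/E(x,z)$. For any $z'\in\Theta$, concavity of the logarithm gives

$$\log\frac{V(x,z')}{V(x,z)}\le\frac{P(z')-P(z)}n+\sigma\big(E(x,z')-E(x,z)\big),$$

with strict inequality if $E$ changes. Every change of one label is feasible and changes $P$. Hence $z_i$ is the unique minimizer over $\ell$ of

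$$q^\ell/n+\sigma x_i^2q^{-\ell}\mathbb 1_{\{\ell<L-1\}}.$$

This minimizer is nondecreasing in $\sigma$. It therefore suffices to sort the at most $n(L-1)$ breakpoints in $\sigma$, sweep through them, and keep the best labeling in $\Theta$. If $x=x^\star$, the last labeling of the sweep is optimal.

*Proof of Corollary 2:* The lower bound restates the condition $1100\kappa>\gamma$, which is necessary by Theorem 1.

For the upper bound, let $L$ be the least positive integer for which $\kappa\ge\gamma'$. Since $K/n\le\gamma<\gamma'$, we have $L\ge2$. Minimality gives $(K/n)^{1/(2L-3)}<\gamma'$, which is the stated bound on $2L-1$. It also gives $\kappa\le(\gamma')^{1/3}\le1/4$. Finally,

$$\frac\kappa{4\Lambda}\ge\frac{20\gamma\log(1/\gamma)}{40+16\log(1/\gamma)}\ge\gamma,$$

so Theorem 2 applies and $L^\star\le L$. ∎
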